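\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\ut}{\underline{t}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Reg}{\mathrm{Reg}}

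\title{Reducing Smooth Stochastic Control to Online Regression:\\ A Time-Weighted Maximum Principle Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model-free learning of a controlled diffusion from the total costs of episodes. We assume smooth coefficients, a compact convex action set, bounded Lipschitz costs, and a smooth value function whose advantage rate is strongly convex in the action. The costs need not be convex in the state, and the finite horizon need not be short. We prove that the Hamiltonian gradient of the stochastic maximum principle, weighted exponentially in time, satisfies an inequality of strong convexity type along the trajectories of the current policy. When the noise can be replayed, this converts online least-squares methods into control algorithms. For additive noise, the control regret is at most a constant times the sum of the regression regret and the accumulated approximation error. For a finite class $\U$, the optimality gap after $N$ rounds is then $O(\log|\U|/N)$ plus approximation error, and this rate is optimal. With controlled volatility and $p$ linear features we obtain the rate $O(p^2\log N/N)$. Without replay, we obtain the rate $N^{-1/4}$ for smooth linear features. The bounds refer to the global optimum and use no critic, completeness condition or coverage condition. Their constants are exponential in the horizon. Examples show that both the exact policy gradient and the unweighted Hamiltonian gradient can fail, even if the class contains the optimal policy.
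\end{abstract}

\section{Introduction}

In continuous-time reinforcement learning (RL), an agent steers a diffusion with unknown coefficients and searches a prescribed class for a good feedback policy. If a teacher revealed a noisy value of the optimal action at the visited states, the search would be a least-squares problem. Without a teacher, the agent faces an objective that is nonconvex in the policy parameters, even for linear classes. This paper asks whether the total cost of an episode can replace the teacher.

Our starting point is the method of Bo, Huang and Wang \cite{BHW}. They measure the Hamiltonian gradient of the stochastic maximum principle (SMP) by perturbing a recorded control and comparing total costs. They then assemble the policy gradient and show that it tends to zero along their iteration, provided that the errors are summable. The distance from the limiting cost to the best cost remains as an unestimated term in their bound. They also note that the adjoint process of a feedback policy differs from the gradient of that policy's value function.

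We compare this adjoint process with the gradient of the \emph{optimal} value function. The difference at time $t$ is caused only by mistakes made after $t$. It can therefore be absorbed if later times receive more weight. Write $G$ for the Hamiltonian gradient of a control $\alpha$, $u^*$ for the optimal feedback and $J^*$ for the optimal cost. Under Assumptions~\ref{ass1} and~\ref{ass2} below, there are explicit $\beta,c>0$ such that every admissible $\alpha$ satisfies
\begin{align}\label{intro}
\E\int_0^T e^{\beta t}G_t^\T\big(\alpha_t-u^*(t,X_t^\alpha)\big)\d t
\ge c\Big(J(\alpha)-J^*+\E\int_0^T|\alpha_t-u^*(t,X_t^\alpha)|^2\d t\Big).
\end{align}
Thus, on average over the states that the agent actually visits, a step against the weighted gradient moves toward the optimal action. We turn this fact into finite-sample guarantees.

\subsection{Literature Review}

The SMP goes back to work including Bismut \cite{Bismut} and Peng \cite{Peng}. Successive approximation schemes based on it are analyzed in \cite{KSS,JiXu}. Reisinger et al.\ \cite{RSZ} prove linear convergence of a feedback version under conditions such as a short horizon or a sufficiently convex cost. Zhou and Lu \cite{ZhouLu} prove global convergence of a gradient flow under regularity assumptions, and \cite{Prox} obtains rates for a proximal method for entropy-regularized problems with controlled diffusion. These results concern iterations in function space. Adjoint matching \cite{AM} regresses a parameterized policy on a target built from the adjoint process. Domingo-Enrich and Han \cite{DH} derive it from the SMP and characterize its critical points over all feedbacks, leaving finite-dimensional classes outside their scope.

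Logarithmic regret is known for model-based methods. Basei et al.\ \cite{BGHZ} treat linear-quadratic (LQ) problems. Blanchet et al.\ \cite{BHX} treat drifts that are linear in an unknown parameter, with constant covariance and under exploration conditions. Our curvature assumption is a continuous-time form of the condition in their Proposition~2.2; see also Duan and Wainwright \cite{DW}.

On the model-free side, the basic algorithms include $q$-learning \cite{JZ} and the deterministic policy gradient \cite{CGZ}. Huang et al.\ \cite{HJZ} prove regret of order $N^{3/4}$, up to logarithms, for a class of LQ problems. Mou \cite{Mou} proves oracle inequalities for off-policy learning of elliptic diffusions with controlled drift, using function classes for the value and the advantage. Ma et al.\ \cite{MWZZ} obtain convergent algorithms when the volatility and terminal reward are known, and list general volatility control as open. For general Markov decision processes, a policy class containing the optimal policy does not suffice for efficient learning, even with a local simulator \cite{KLS}.

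Several ideas below are borrowed. Reducing sequential decisions to no-regret learning is the principle of imitation methods \cite{DAgger,Aggrevate}, which query an expert, and of regression-based bandit methods \cite{FR}. Giving priority to later times recalls policy search by dynamic programming \cite{PSDP}. Our proof of \eqref{intro} combines the comparison used in the four step scheme \cite{MPY} with the weighted estimate for backward stochastic differential equations (BSDEs) in \cite{EPQ}. The gradient estimators and online updates come from \cite{FKM,ADX,HAK}.

\subsection{Our Contributions}

Our learning guarantees hold under Assumptions~\ref{ass1}--\ref{ass3}. These cover smooth uniformly elliptic problems with bounded data and compact convex action sets, in which the drift and covariance are affine in the action and the running cost is strongly convex in it (Proposition~\ref{prop:elliptic}). Each upper bound also contains the error of approximating $u^*$ within the policy class.

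First, we reduce control to online regression when the noise can be replayed (Theorem~\ref{thm:reduction}). Three rollouts produce one labeled example, and the policy class is arbitrary. For additive noise, the reduction loses only a constant factor, uniformly in the time step. It gives the rate $\log|\U|/N$ for a finite class, which Theorem~\ref{thm:lower} shows to be optimal.

Second, we treat controlled volatility. With replay and $p$ linear features, the regret is of order $p^2\log N$ for a parameter set of bounded diameter, again uniformly in the time step (Theorem~\ref{thm:linear}). To our knowledge, no earlier model-free method has logarithmic regret for such nonlinear problems. The model-based results cited above do not use replay, so the access models differ.

Third, we remove replay for smooth linear features (Theorem~\ref{thm:noreplay}). The algorithm is random search with its perturbation multiplied by an exponential function of time. It attains the rate $N^{-1/4}$ from independent episodes, with polynomial dependence on $p$, and the volatility may be controlled.

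Section~\ref{sec:problem} states the problem, and Section~\ref{sec:method} develops the algorithms. Section~\ref{sec:main} contains the main theorems. Section~\ref{sec:examples} verifies the assumptions and gives two counterexamples, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:main} and~\ref{app:aux}.

\medskip
\noindent{\bf Notations.}
\begin{center}
\begin{tabular}{ll}
$|\cdot|$ & Euclidean norm of a vector, Frobenius norm of a matrix\\
$\|\cdot\|$ & Operator norm, used for all bounds on derivatives\\
$|\psi|_S^2$ & The quadratic form $\psi^\T S\psi$\\
$[y]_B$ & Projection of $y\in\R$ onto $[-B,B]$\\
$C$ & A constant depending only on $T,M,\mu,l$, unless stated otherwise
\end{tabular}
\end{center}

\section{Problem Formulation}\label{sec:problem}

Let $W$ be an $r$-dimensional Brownian motion and $\xi$ an independent square-integrable vector in $\R^d$. Let $(\F_t)$ be the augmented filtration that they generate. The action set $U\subset\R^l$ is closed and convex with nonempty interior. The set $\A$ consists of the $U$-valued progressive processes that are square-integrable on $[0,T]\times\Omega$. For $\alpha\in\A$, the state and the total cost are
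\begin{align*}
\d X_t^\alpha&=b(t,X_t^\alpha,\alpha_t)\d t+\sigma(t,X_t^\alpha,\alpha_t)\d W_t,\qquad X_0^\alpha=\xi,\\
\J(\alpha)&=\int_0^Tf(t,X_t^\alpha,\alpha_t)\d t+g(X_T^\alpha).
\end{align*}
Set $J(\alpha)=\E\J(\alpha)$ and $J^*=\inf_{\A}J$.

\begin{ass}\label{ass1}
The functions $b,\sigma,f,g$ and their first two derivatives in $(x,a)$ are jointly continuous. A constant $M\ge1$ bounds the first derivatives of $b,\sigma$ and the second derivatives of $b,\sigma,f,g$.
\end{ass}

\begin{ass}\label{ass2}
There is a function $V$ such that $V,\nabla_xV\in C^{1,2}([0,T]\times\R^d)$, $V(T,\cdot)=g$ and $\|\nabla_x^2V\|\le M$. For some $\mu>0$, the advantage rate
\[
A(t,x,a):=\partial_tV+b^\T\nabla_xV+\tfrac12\tr(\sigma\sigma^\T\nabla_x^2V)+f
\]
satisfies everywhere
\[
\min_{a\in U}A(t,x,a)=0,\qquad \mu\,\Id\preceq\nabla_a^2A\preceq M\,\Id,\qquad \|\nabla^2_{xa}A\|\le M.
\]
\end{ass}

\begin{ass}\label{ass3}
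We have $\{|a|\le1\}\subset U\subset\{|a|\le M\}$. The functions $f,g$, their first derivatives in $(x,a)$, and $\nabla_aA$ are bounded by $M$.
\end{ass}

The equation $\min_aA=0$ is the Hamilton--Jacobi--Bellman (HJB) equation, and we denote its minimizer by $u^*(t,x)$. The function $V$ appears only in the analysis. The agent knows $T,U,M,\mu$, but none of $b,\sigma,f,g,V$. Identity \eqref{gap} below is the usual verification formula, known in RL as the performance difference lemma \cite{KL}.

\begin{lemma}\label{lem:verification}
Under Assumptions~\ref{ass1} and~\ref{ass2}, $|\nabla_xA|^2\le(2M^2/\mu)A$. For $a=u^*(s,y)$,
\begin{align}\label{hold}
A(t,x,a)\le\frac1{2\mu}\big|\nabla_aA(t,x,a)-\nabla_aA(s,y,a)\big|^2.
\end{align}
Moreover, $u^*$ is continuous and Lipschitz in $x$, and
\begin{align}\label{gap}
J(\alpha)-J^*=\E\int_0^TA(t,X_t^\alpha,\alpha_t)\d t,\qquad\alpha\in\A.
\end{align}
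\end{lemma}

Fix a step $h=T/N_T$, let $t_j=jh$, and write $\ut=t_j$ for $t\in[t_j,t_{j+1})$. A \emph{policy} is a Borel map $u:[0,T]\times\R^d\to U$. It is executed as $\alpha_t=u(\ut,X_{\ut})$, and $J(u)$ denotes its expected cost. For policies that are Lipschitz in $x$ we also allow $h=0$, which means $\ut=t$.

In a \emph{rollout}, the agent sees the states at the decision times and, at the end, the single number $\J(\alpha)$. \emph{Replay} means that another control may be run with the same realization of $(\xi,W)$, while $W$ remains unobserved. This access is implicit in \cite{BHW}, where the perturbed control is a function of the unperturbed trajectory.

We measure the quality of a policy $u$ as an approximation of $u^*$ by
\begin{align*}
\Er_h(u):=\sup_{\alpha\in\A}\E\int_0^TA\big(t,X_t^\alpha,u(\ut,X^\alpha_{\ut})\big)\d t.
\end{align*}
Clearly $\Er_0(u^*)=0$, and $\Er_h(u^*)=O(h)$ in the setting of Proposition~\ref{prop:elliptic}. Assumption~\ref{ass3} gives $\Er_h(u)\le\Er_h(u^*)+MT\sup|u-u^*|$. If $u^*$ takes values in the interior of $U$, then $\frac\mu2|a-u^*|^2\le A\le\frac M2|a-u^*|^2$, and hence
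\begin{align}\label{quadratic}
\Er_h(u)\le\frac{2M}{\mu}\Er_h(u^*)+MT\sup|u-u^*|^2.
\end{align}

An algorithm that produces policies $u_1,\dots,u_N$ has regret
\[
\Reg_N:=\E\sum_{n=1}^N\big(J(u_n)-J^*\big).
\]
Its output $\hat u$ is drawn uniformly from these policies, so $\E J(\hat u)-J^*=\Reg_N/N$.

\section{Time-Weighted SMP-based Reinforcement Learning}\label{sec:method}

\subsection{The Weighted Hamiltonian Gradient}

Let $H(t,x,a,y,z)=b^\T y+\tr(\sigma^\T z)+f$. Given $\alpha\in\A$ and a bounded progressive $\R^{l\times d}$-valued process $K$, let $(Y,Z)$ solve the linear BSDE
\begin{align}\label{bsde}
\d Y_t=-\big(\nabla_xH+K_t^\T\nabla_aH\big)(t,X_t^\alpha,\alpha_t,Y_t,Z_t)\d t+Z_t\d W_t,\qquad Y_T=\nabla g(X_T^\alpha).
\end{align}
The Hamiltonian gradient is $G_t:=\nabla_aH(t,X_t^\alpha,\alpha_t,Y_t,Z_t)$. The choice $K=0$ gives the open-loop adjoint of \cite{BHW}. For a smooth feedback $u$, the choice $K_t=\nabla_xu(t,X_t)$ gives the closed-loop adjoint behind the formula of \cite{CGZ}. The next result covers both.

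\begin{prop}[Weighted gradient inequality]\label{prop:key}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, and let $\alpha\in\A$. Suppose that $\|K_t\|\le\kappa$ and
\begin{align}\label{source}
|\nabla_xA+K_t^\T\nabla_aA|^2\le LA\qquad\text{along }(t,X_t^\alpha,\alpha_t).
\end{align}
Define
\begin{align}\label{weight}
\beta=\big(1+2M(1+\kappa)\big)^2+\frac{32M^2L}{\mu},\qquad w(t)=e^{-\beta(T-\ut)},\qquad \tau=\frac{2e^{\beta T}}{\mu},
\end{align}
and assume $\beta h\le\log2$. Then, for every $\gamma\in\A$,
\begin{align}\label{key}
&e^{-\beta T}\Big(\frac{J(\alpha)-J^*}{2}+\frac\mu4\E\int_0^T|\alpha_t-\gamma_t|^2\d t\Big)\nonumber\\
&\qquad\le\E\int_0^Tw(t)G_t^\T(\alpha_t-\gamma_t)\d t+\E\int_0^TA(t,X_t^\alpha,\gamma_t)\d t.
\end{align}
\end{prop}

Except in Algorithm~\ref{alg3} and Theorem~\ref{thm:noreplay}, we take $K=0$, $\kappa=0$ and $L=2M^2/\mu$. Lemma~\ref{lem:verification} then gives \eqref{source} for every control, so no regularity of the policy is needed. The choice $h=0$ and $\gamma_t=u^*(t,X_t^\alpha)$ yields \eqref{intro}.

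We use \eqref{key} in the following form. Let $\alpha$ be generated by a policy $u$, let $u'$ be another policy, and set $\Delta_t=(u-u')(\ut,X^\alpha_{\ut})$. Multiplying \eqref{key} by $2\tau/T$ gives
\begin{align}\label{star}
\frac1T\E\int_0^T\big(2\tau w(t)G_t^\T\Delta_t-|\Delta_t|^2\big)\d t
\ge\frac{2}{\mu T}\big(J(u)-J^*\big)-\frac{2\tau}{T}\Er_h(u').
\end{align}
The state process of $u'$ never appears. This is why no coverage assumption is required.

\subsection{Exploration: Measuring the Gradient from Total Costs}

Let $\alpha\in\A$, let $\zeta$ be progressive with $|\zeta_t|\le1$, and let $\epsilon\in(0,1]$. By Assumption~\ref{ass3}, the controls $(1-\epsilon)\alpha\pm\epsilon\zeta$ are admissible. Once $\alpha$ and $\zeta$ have been recorded, two replays give
\begin{align*}
D(\alpha,\zeta):=\frac{\J\big((1-\epsilon)\alpha+\epsilon\zeta\big)-\J\big((1-\epsilon)\alpha-\epsilon\zeta\big)}{2\epsilon}.
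\end{align*}
This is a symmetric version of the query in \cite{BHW} that respects the action constraint.

\begin{lemma}\label{lem:query}
Let Assumptions~\ref{ass1} and~\ref{ass3} hold, let $q\ge2$, and write $D=D(\alpha,\zeta)$.
\begin{itemize}
\item[\rm(i)] If $\zeta$ vanishes on $[0,s)$ and $\chi$ is $\F_s$-measurable with $|\chi|\le1$, then
\[
\Big|\E\Big[\chi\Big(D-\int_0^TG_t^\T\zeta_t\d t\Big)\Big]\Big|\le C\epsilon.
\]
\item[\rm(ii)] We have $\E|D|^q\le C_q\E(\int_0^T|\zeta_t|^2\d t)^{q/2}$.
\item[\rm(iii)] If $\sigma=\sigma(t,x)$, then $\E|D|^q\le C_q\E(\int_0^T|\zeta_t|\d t)^q$.
\item[\rm(iv)] If $\sigma=\sigma(t)$, then $|D|\le B_0\int_0^T|\zeta_t|\d t$, where $B_0=M+M^2(1+T)e^{MT}$.
\end{itemize}
\end{lemma}

\subsection{Exploitation: Online Least Squares}

Let $\U$ be a class of policies. A \emph{regression oracle} announces a policy $u_n$ in round $n$, as a measurable function of the earlier examples. This policy takes values in $U$ but need not belong to $\U$. The oracle then receives an input $z_n\in[0,T]\times\R^d$ and a label $y_n\in\R^l$. We say that it has regret $\mathsf R_N\ge1$ if, given a bound $B'\ge M$, it guarantees
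\begin{align}\label{oracle}
\sum_{n=1}^N\big(|u_n(z_n)-y_n|^2-|u(z_n)-y_n|^2\big)\le(B')^2\,\mathsf R_N,\qquad u\in\U,
\end{align}
on every sequence with $|y_n|\le B'$. The function $a\mapsto\exp(-|a-y_n|^2/(8B'^2))$ is concave on $U$. Exponentially weighted averaging therefore gives $\mathsf R_N=8\log|\U|$ for a finite class with $|\U|\ge2$; see \cite[Section~3.3]{CBL}.

A \emph{linear class} consists of the policies $u^\psi=\Phi(t,x)\psi$, $\psi\in\K$. Here $\Phi$ is a known Borel $\R^{l\times p}$-valued map with $|\Phi|\le1$. The set $\K\subset\R^p$ is compact and convex with diameter $\varrho>0$, and every $u^\psi$ with $\psi\in\K$ takes values in $U$. For such classes we use a form of the online Newton step \cite{HAK}.

\begin{lemma}\label{lem:newton}
Let $\g_n\in\R^p$, and let $\Lambda_n\succeq0$ satisfy $\tr\Lambda_n\le1$. Starting from $\psi_1\in\K$ and $S_0=\Id$, set
\begin{align}\label{newton}
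S_n=S_{n-1}+\Lambda_n,\qquad\psi_{n+1}=\operatorname*{arg\,min}_{\psi\in\K}\big\{2\g_n^\T\psi+|\psi-\psi_n|^2_{S_n}\big\}.
\end{align}
Then $\sum_{n=1}^N\tr(S_{n-1}^{-1}\Lambda_n)\le2p\log(1+N)$, and every $\psi\in\K$ satisfies
\begin{align}\label{newtonbound}
\sum_{n=1}^N\big(2\g_n^\T(\psi_n-\psi)-|\psi_n-\psi|^2_{\Lambda_n}\big)\le\varrho^2+\sum_{n=1}^N|\g_n|^2_{S_{n-1}^{-1}}.
\end{align}
In particular, a linear class has a regression oracle with $\mathsf R_N=\varrho^2+8p\log(1+N)$.
\end{lemma}

\subsection{Algorithm Design and Comparison}

In the following algorithms, all random choices are independent, and $\e_1,\dots,\e_l$ is the standard basis of $\R^l$.

\begin{algorithm}[H]
\caption{Control by online regression, with replay}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} regression oracle, step $h$, perturbation size $\epsilon$, clipping level $B$.
\FOR{$n=1$ \textbf{to} $N$}
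\STATE \textbf{Data collection:} run the oracle's policy $u_n$ on fresh noise and record $(X^n,\alpha^n)$.
\STATE \textbf{Exploration:} draw $j\in\{0,\dots,N_T-1\}$ and $i\in\{1,\dots,l\}$ uniformly, and obtain $D_n=D(\alpha^n,\e_i\mathbf 1_{[t_j,t_{j+1})})$.
\STATE \textbf{Exploitation:} give the oracle, run with $B'=M+\tau lB$, the example
\[
z_n=(t_j,X^n_{t_j}),\qquad y_n=u_n(z_n)-\tau l\,w(t_j)\,[D_n/h]_B\,\e_i.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

If the volatility is controlled, $D_n/h$ can have variance of order $1/h$. For linear classes we avoid this by spreading the perturbation over the whole horizon.

\begin{algorithm}[H]
\caption{Weighted Newton method, with replay}\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} linear class, $\psi_1\in\K$, step $h$, perturbation size $\epsilon$. Set $S_0=\Id$.
\FOR{$n=1$ \textbf{to} $N$}
\STATE \textbf{Data collection:} run $u_n=u^{\psi_n}$ on fresh noise. Record $\alpha^n$ and $\Phi_t=\Phi(\ut,X^n_{\ut})$.
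\STATE \textbf{Exploration:} draw a uniform unit vector $v_n\in\R^p$. Obtain $D_n=D(\alpha^n,\zeta^n)$ for $\zeta^n_t=w(t)\Phi_tS_{n-1}^{-1/2}v_n$.
\STATE \textbf{Exploitation:} apply \eqref{newton} with $\g_n=\frac{\tau p}{T}D_nS_{n-1}^{1/2}v_n$ and $\Lambda_n=\frac1T\int_0^T\Phi_t^\T\Phi_t\d t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Weighted random search, without replay ($h=0$)}\label{alg3}
\begin{algorithmic}[1]
\STATE \textbf{Input:} linear class, $\psi_1\in\K$, perturbation size $\epsilon$, learning rate $\vartheta$.
\FOR{$n=1$ \textbf{to} $N$}
\STATE Set $u_n=u^{\psi_n}$ and draw a uniform unit vector $v_n\in\R^p$.
\STATE Run the feedback $(1-\epsilon)u_n+\epsilon w(t)\Phi v_n$ on fresh noise and observe its total cost $\J_n$.
\STATE Set $\g_n=(p/\epsilon)\J_nv_n$. Let $\psi_{n+1}$ be the Euclidean projection of $\psi_n-\vartheta\g_n$ onto $\K$.
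\ENDFOR
\end{algorithmic}
\end{algorithm}

These methods differ from that of \cite{BHW} in three ways. They have no inner loop for the Hamiltonian gradient, they omit the state sensitivity $\nabla_\psi X$, and they include the weight $w$. As a result, their mean update is in general not the gradient of the cost. The label in Algorithm~\ref{alg1} is a weighted, model-free analogue of the adjoint matching target \cite{AM}. Proposition~\ref{prop:fail} shows what can go wrong with the exact gradient, and what can go wrong without the weight.

\section{Main Results}\label{sec:main}

We begin with the reduction for arbitrary policy classes.

\begin{theorem}[Reduction to regression]\label{thm:reduction}
Let Assumptions~\ref{ass1}--\ref{ass3} hold, and let the oracle have regret $\mathsf R_N$ for $\U$. Run Algorithm~\ref{alg1} with $0<h\le(\log2)/\beta$, $0<\epsilon\le h/N$ and, for a fixed $\eta>0$,
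\[
B^2=\begin{cases}B_0^2&\text{if }\sigma=\sigma(t),\\ N^\eta&\text{if }\sigma=\sigma(t,x),\\ N^\eta/h&\text{if }\sigma=\sigma(t,x,a).\end{cases}
\]
It uses $3N$ rollouts, of which $2N$ are replays, and
\[
\Reg_N\le C\Big(B^2\,\mathsf R_N+N\inf_{u\in\U}\Er_h(u)\Big).
\]
In the last two cases, $C$ also depends on $\eta$.
\end{theorem}

For additive noise, the two oracles of Section~\ref{sec:method} give
\begin{align}\label{rates}
\E J(\hat u)-J^*\le C\inf_{u\in\U}\Er_h(u)+\frac CN\times
\begin{cases}\log|\U|&\text{for a finite class},\\ \varrho^2+p\log(1+N)&\text{for a linear class}.\end{cases}
\end{align}
Suppose in addition that $u^*$ is interior and lies in a class with a uniform $\delta$-net of size $\mathcal N(\delta)\ge2$. Applying \eqref{rates} to the net and using \eqref{quadratic} gives the bound $C(\delta^2+\log\mathcal N(\delta)/N+\Er_h(u^*))$. Apart from the last term, this is the familiar bound for nonparametric regression.

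For linear classes, the rate $1/N$ survives volatility control up to a logarithm.

\begin{theorem}[Controlled volatility]\label{thm:linear}
Let Assumptions~\ref{ass1}--\ref{ass3} hold. For any linear class, Algorithm~\ref{alg2} with $0<h\le(\log2)/\beta$ and $0<\epsilon\le N^{-3/2}$ uses $3N$ rollouts, of which $2N$ are replays, and satisfies
\[
\Reg_N\le C\Big(\varrho^2+p^2\log(1+N)+N\inf_{\psi\in\K}\Er_h(u^\psi)\Big).
\]
\end{theorem}

In particular, the regret is logarithmic if the class contains $u^*$ and $\Er_h(u^*)\le1/N$. Each round requires matrix operations and one convex quadratic program over $\K$. The next theorem needs only independent episodes.

\begin{theorem}[Learning without replay]\label{thm:noreplay}
Let Assumptions~\ref{ass1}--\ref{ass3} hold, and let $N\ge p$. Consider a linear class with $\Phi$ of class $C^2$ in $x$. Suppose that $\|\nabla_x(\Phi\psi)\|$ and $\|\nabla_x^2(\Phi\psi)\|$ are at most $\kappa$ whenever $\psi\in\K$ or $|\psi|=1$. Define $w$ by \eqref{weight} with $h=0$ and $L=4M^2/\mu+4M\kappa(1+\kappa)$. Then Algorithm~\ref{alg3}, with $\epsilon=(p/N)^{1/4}$ and $\vartheta=\varrho\epsilon/(p\sqrt N)$, satisfies
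\[
\E J(\hat u)-J^*\le C\Big(\frac{\varrho\,p^{3/4}}{N^{1/4}}+\inf_{\psi\in\K}\Er_0(u^\psi)\Big),
\]
where $C$ also depends on $\kappa$.
\end{theorem}

Finally, the first rate in \eqref{rates} is optimal in the worst case, and the second is optimal up to its logarithm when $\varrho^2$ is of order $p$.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $M,c>0$ with the following property. For all $N\ge p\ge1$, there is a family of $2^p$ problems with $T=l=\mu=1$, $d=3$ and $\sigma=\sigma(t)$ that satisfy Assumptions~\ref{ass1}--\ref{ass3}. On reachable states, their optimal policies belong to one linear class with $p$ features and $\varrho^2=4p$. Every learner that knows the family, uses $N$ rollouts with arbitrary replay, and returns a policy $\hat u$ has
\[
\E J(\hat u)-J^*\ge c\,p/N
\]
for at least one of these problems.
\end{theorem}

\begin{remark}
The constants in the upper bounds depend on the state dimension only through $M$ and $\mu$. They grow exponentially in $\beta T$, and we do not claim that this dependence is optimal. A perturbed rollout in round $n$ has expected cost within $C\epsilon$ of $J(u_n)$. Counting those rollouts in the regret therefore changes only the constants in Theorems~\ref{thm:reduction} and~\ref{thm:linear}.
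\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Nonconvex Elliptic Control Problems}

The assumptions can be verified directly from the coefficients.

\begin{prop}\label{prop:elliptic}
Let $U$ be compact and convex and contain the unit ball. Let $b,\sigma,f,g$ be bounded, with bounded continuous derivatives in $(t,x,a)$ up to order four. Suppose that $b$ and $\sigma\sigma^\T$ are affine in $a$, that $\nabla_a^2f\succeq\mu\,\Id$, and that $\sigma\sigma^\T\succeq\nu\,\Id$, where $\mu,\nu>0$. Then, for every $T$, Assumptions~\ref{ass1}--\ref{ass3} hold for some $M$, and $\Er_h(u^*)=O(h)$.

If $\sigma$ is constant, $M$ can be chosen to depend only on $T$, $\nu$, the radius of $U$, and bounds for $b,f,g$ and their first two derivatives in $(x,a)$.
\end{prop}

Ellipticity is only a sufficient condition: the problems in Theorem~\ref{thm:lower} are degenerate. However, Assumption~\ref{ass2} cannot simply be dropped. Take $\d X_t=\alpha_t\d t$, $X_0=0$, $T=1$, $U=[-1,1]$, $f=a^2/2$ and $g=2\cos x$. The control $\alpha=0$ has $G=0$, although $\alpha=1$ costs less.

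\subsection{Failure of the Exact and the Unweighted Gradients}

\begin{prop}\label{prop:fail}
In both statements below, $h=0$ and $u^0=u^*$.
\begin{itemize}
\item[\rm(i)] There are a problem satisfying Assumptions~\ref{ass1}--\ref{ass3} and a smooth one-parameter linear class for which $\psi\mapsto J(u^\psi)$ has an interior local minimum with value at least $J^*+1/8$.
\item[\rm(ii)] There are a convex LQ problem satisfying Assumptions~\ref{ass1} and~\ref{ass2} and a one-parameter affine class for which the unweighted flow
\[
\dot\psi=-\E\int_0^TG_t\,\partial_\psi u^\psi(t,X_t)\d t
\]
is $\dot\psi=c\psi$ with $c>0$. It diverges from every nonoptimal starting point.
\end{itemize}
\end{prop}

Part (i) shows that convergence of the policy gradient to zero, as in \cite{BHW}, does not imply optimality even when there is no modeling error. In part (ii), the weighted flow is also linear, and \eqref{key} shows that it converges to $\psi=0$.

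\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{ass1}--\ref{ass3}, a time weight makes the Hamiltonian gradient a valid training signal for the optimal policy. With replay and additive noise, total costs then give the same rates as online regression. For linear classes, global guarantees extend to controlled volatility and, for smooth features, to independent episodes.

We do not know whether the factor $p^2$ in Theorem~\ref{thm:linear} or the exponent $1/4$ in Theorem~\ref{thm:noreplay} is necessary. Our fast rates also rely on exact replay. Inexact replay, advantage rates that are not strongly convex, and the general dynamic constraints proposed in \cite{BHW} are not covered here.

\appendix

\section{Proofs of Main Results}\label{app:main}

Throughout, $\E_n$ denotes expectation conditional on the rounds before round $n$.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
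All coefficients are evaluated at $(t,X_t,\alpha_t)$, where $X=X^\alpha$. Set $\bar Y_t=\nabla_xV(t,X_t)$ and $\bar Z_t=\nabla_x^2V(t,X_t)\sigma$. Differentiating the definition of $A$ and applying It\^o's formula to $\nabla_xV$, we get
\[
\nabla_aA=\nabla_aH(\bar Y_t,\bar Z_t),\qquad
\d\bar Y_t=\big(\nabla_xA-\nabla_xH(\bar Y_t,\bar Z_t)\big)\d t+\bar Z_t\d W_t.
\]
Let $P=Y-\bar Y$ and $Q=Z-\bar Z$, and define
\[
I_t^x=\nabla_xH(Y_t,Z_t)-\nabla_xH(\bar Y_t,\bar Z_t),\qquad I_t^a=G_t-\nabla_aA.
\]
Since $H$ is affine in $(y,z)$, both $|I^x_t|$ and $|I^a_t|$ are at most $M(|P_t|+|Q_t|)$. With $\Gamma_t=\nabla_xA+K_t^\T\nabla_aA$, equation \eqref{bsde} gives
\begin{align}\label{difference}
\d P_t=-\big(\Gamma_t+I_t^x+K_t^\T I_t^a\big)\d t+Q_t\d W_t,\qquad P_T=0.
\end{align}
The bound on $\nabla_x^2V$ gives $\E[\sup_t|P_t|^2+\int_0^T|Q_t|^2\d t]<\infty$. The process $\Gamma$ is square-integrable by \eqref{source} and \eqref{gap}.

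Put $\bar w(t)=e^{-\beta(T-t)}$ and $M'=M(1+\kappa)$. It\^o's formula for $\bar w|P|^2$ and Young's inequality yield
\begin{align*}
\E\int_0^T\bar w\big(\beta|P|^2+|Q|^2\big)\d t
&\le2\E\int_0^T\bar w|P|\big(|\Gamma|+M'|P|+M'|Q|\big)\d t\\
&\le\E\int_0^T\bar w\Big[\Big(\frac\beta2+2M'+2M'^2\Big)|P|^2+\frac12|Q|^2+\frac2\beta|\Gamma|^2\Big]\d t.
\end{align*}
Since $\beta\ge(1+2M')^2$, it follows that
\[
\E\int_0^T\bar w\big(|P|^2+|Q|^2\big)\d t\le\frac4\beta\E\int_0^T\bar w|\Gamma|^2\d t.
\]
We have $w\le\bar w\le2w$, $|\Gamma|^2\le LA$ and $\beta\ge32M^2L/\mu$. Therefore
\begin{align}\label{absorb}
\frac1\mu\E\int_0^Tw|I^a|^2\d t\le\frac{16M^2L}{\mu\beta}\E\int_0^TwA\,\d t\le\frac12\E\int_0^TwA\,\d t.
\end{align}

Strong convexity of $A$ and the bound $|I^a||\alpha-\gamma|\le\frac\mu4|\alpha-\gamma|^2+\frac1\mu|I^a|^2$ give, pointwise,
\[
G_t^\T(\alpha_t-\gamma_t)\ge A(t,X_t,\alpha_t)-A(t,X_t,\gamma_t)+\frac\mu4|\alpha_t-\gamma_t|^2-\frac1\mu|I_t^a|^2.
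\]
Multiply by $w$, integrate, and apply \eqref{absorb}. Since $A\ge0$ and $e^{-\beta T}\le w\le1$, identity \eqref{gap} gives \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix $u\in\U$. In round $n$, let $G$ be the Hamiltonian gradient of $\alpha^n$, and let $\Delta_t=(u_n-u)(\ut,X^n_{\ut})$, so that $|\Delta_t|\le2M$. Expanding the squares gives
\[
r_n:=|u_n(z_n)-y_n|^2-|u(z_n)-y_n|^2
=2\tau l\,w(t_j)[D_n/h]_B\,\e_i^\T\Delta_{t_j}-|\Delta_{t_j}|^2.
\]
Removing the clipping changes $\E_nr_n$ by at most $Cc_n$, where $c_n=\E_n(|D_n|/h-B)_+$.

For fixed $(i,j)$, the variable $\e_i^\T\Delta_{t_j}$ is $\F_{t_j}$-measurable. By Lemma~\ref{lem:query}(i), replacing $D_n$ by $\int_{t_j}^{t_{j+1}}\e_i^\T G_t\d t$ changes the expectation by at most $C\epsilon/h$. Each pair $(i,j)$ has probability $h/(lT)$, and $w$ and $\Delta$ are constant on grid intervals. Averaging over the pairs and using \eqref{star}, we obtain
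\begin{align}\label{oneround}
\E_nr_n&\ge\frac1T\E_n\int_0^T\big(2\tau wG^\T\Delta-|\Delta|^2\big)\d t-C\Big(\frac\epsilon h+c_n\Big)\nonumber\\
&\ge\frac2{\mu T}\big(J(u_n)-J^*\big)-C\Big(\Er_h(u)+\frac1N+c_n\Big).
\end{align}

If $\sigma=\sigma(t)$, Lemma~\ref{lem:query}(iv) gives $c_n=0$. In the other two cases, write $B=\varsigma N^{\eta/2}$, where $\varsigma=1$ and $\varsigma=h^{-1/2}$, respectively. Parts (iii) and (ii) of the lemma give $\E_n|D_n/h|^q\le C_q\varsigma^q$. With $q=2+2/\eta$,
\[
c_n\le B^{1-q}\,\E_n|D_n/h|^q\le C_q\varsigma N^{-\eta(q-1)/2}\le C_qB^2/N.
\]
Here we used $1\le\varsigma\le B$. Finally, $|y_n|\le M+\tau lB\le CB$, so \eqref{oracle} gives $\sum_nr_n\le CB^2\mathsf R_N$. Summing \eqref{oneround} and taking expectations proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Since $|\Phi|\le1$, we have $\tr\Lambda_n\le1$ and $\Id\preceq S_{n-1}\preceq N\,\Id$. In particular, $|\zeta^n_t|\le1$. Let $F_n=\E_n\int_0^Tw\Phi_t^\T G_t\d t$. Lemma~\ref{lem:query}(i) gives
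\[
\big|\E_n[D_n\mid v_n]-v_n^\T S_{n-1}^{-1/2}F_n\big|\le C\epsilon.
\]
Since $\E[v_nv_n^\T]=\Id/p$, it follows that $|\E_n\g_n-\frac\tau TF_n|\le Cp\epsilon\sqrt N\le Cp/N$.

Fix $\psi\in\K$ and put $\Delta_t=\Phi_t(\psi_n-\psi)$. Then $|\psi_n-\psi|^2_{\Lambda_n}=\frac1T\int_0^T|\Delta_t|^2\d t$, and \eqref{star} gives
\begin{align}\label{linearround}
\E_n\big[2\g_n^\T(\psi_n-\psi)-|\psi_n-\psi|^2_{\Lambda_n}\big]
\ge\frac2{\mu T}\big(J(u_n)-J^*\big)-C\Er_h(u^\psi)-\frac{Cp\varrho}{N}.
\end{align}

Given the earlier rounds, $v_n$ is independent of $\Lambda_n$. Hence Lemma~\ref{lem:query}(ii) yields
\[
\E_n|\g_n|^2_{S_{n-1}^{-1}}=\frac{\tau^2p^2}{T^2}\E_nD_n^2
\le Cp^2\,\E_n\big|S_{n-1}^{-1/2}v_n\big|^2_{\Lambda_n}=Cp\,\E_n\tr(S_{n-1}^{-1}\Lambda_n).
\]
By Lemma~\ref{lem:newton}, the expected sum of the left sides of \eqref{linearround} is at most $\varrho^2+Cp^2\log(1+N)$. The claim follows from $2p\varrho\le p^2+\varrho^2$.
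\end{proof}

The next proof uses the following expansion, which is established in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:expansion}
Let Assumptions~\ref{ass1} and~\ref{ass3} hold, and let $G$ correspond to $\alpha\in\A$ and to $K$ with $\|K_t\|\le\kappa$. Then $\E\int_0^T|G_t|^2\d t\le C$. For $\alpha'\in\A$, put $\delta\alpha=\alpha'-\alpha$ and $\delta X=X^{\alpha'}-X^\alpha$. If $\sup_t\E[|\delta X_t|^4+|\delta\alpha_t|^4]\le\iota^4$, then
\[
\Big|J(\alpha')-J(\alpha)-\E\int_0^TG_t^\T(\delta\alpha_t-K_t\delta X_t)\d t\Big|\le C\iota^2.
\]
The constants also depend on $\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:noreplay}]
Fix a round. Let $X$ be the state under $u=u_n$, and let $G$ correspond to $K_t=\nabla_xu(t,X_t)$.

We first check \eqref{source}. For fixed $(t,x_0)$, the function $\varphi(x)=A(t,x_0,u(t,x))$ is nonnegative on $\R^d$, and $\|\nabla^2\varphi\|\le M\kappa(1+\kappa)$. Minimizing its quadratic upper bound at $x_0$ gives
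\[
|\nabla_xu^\T\nabla_aA|^2=|\nabla\varphi(x_0)|^2\le2M\kappa(1+\kappa)\,A(t,x_0,u(t,x_0)).
\]
Together with Lemma~\ref{lem:verification}, this proves \eqref{source} with the stated $L$.

Next, fix a unit vector $v$ and put $\phi=w\Phi v-u$. This function is bounded by $1+M$ and is $2\kappa$-Lipschitz in $x$. For the analysis only, construct the state $X'$ of $u+\epsilon\phi$ with the same noise as $X$. The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give $\E\sup_t(|\delta X_t|^4+|\delta\alpha_t|^4)\le C\epsilon^4$. Taylor's formula gives
\[
|\delta\alpha_t-K_t\delta X_t-\epsilon\phi(t,X_t)|\le C\big(|\delta X_t|^2+\epsilon|\delta X_t|\big).
\]
Set $F_n=\E_n\int_0^Tw(t)\Phi(t,X_t)^\T G_t\d t$. Lemma~\ref{lem:expansion} and the Cauchy--Schwarz inequality now give
\[
J(u+\epsilon\phi)=k_n+\epsilon F_n^\T v+R_n(v),\qquad|R_n(v)|\le C\epsilon^2,
\]
where $k_n$ does not depend on $v$. We have $\E v_n=0$, $\E[v_nv_n^\T]=\Id/p$, and $\E|z^\T v_n|\le|z|/\sqrt p$ for all $z\in\R^p$. Hence $|\E_n\g_n-F_n|\le C\epsilon\sqrt p$. By \eqref{star}, for each $\psi\in\K$,
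\begin{align}\label{searchround}
\frac{J(u_n)-J^*}{\mu\tau}\le\E_n\g_n^\T(\psi_n-\psi)+\Er_0(u^\psi)+C\varrho\epsilon\sqrt p.
\end{align}

Finally, $|\g_n|\le M(1+T)p/\epsilon$. Projection onto $\K$ does not increase the distance to $\psi$. Expanding $|\psi_n-\vartheta\g_n-\psi|^2$ and summing therefore gives
\[
\sum_{n=1}^N\g_n^\T(\psi_n-\psi)\le\frac{\varrho^2}{2\vartheta}+\frac\vartheta2\sum_{n=1}^N|\g_n|^2\le\frac{C\varrho p\sqrt N}{\epsilon}.
\]
Sum \eqref{searchround}, take expectations, and substitute $\epsilon=(p/N)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We embed a regression problem and use Assouad's method \cite{Tsybakov}. Fix the following smooth functions:
\begin{itemize}
\item $\chi_1\not\equiv0$, supported in $[0,\frac12]$, with $0\le\chi_1\le1$;
\item $\chi_2$, supported in $[\frac12,1]$, with $\int_0^1\chi_2^2\d t=1$;
\item $\varphi$, supported in $(-\frac12,\frac12)$, with $0\le\varphi\le\varphi(0)=1$;
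\item $\phi$, compactly supported, with $|\phi'|\le1$ and $\phi(y)=y$ for $|y|\le1$.
\end{itemize}
Let $\delta^2=p/(4N)$. For $\omega\in\{-1,1\}^p$, define
\[
\theta(x_1)=\delta\sum_{i=1}^p\omega_i\varphi(x_1-i),\qquad s(t)=\int_t^1\chi_2^2,\qquad m(t,x)=e^{-s(t)/2}\sin\big(x_2+s(t)\theta(x_1)\big).
\]
Take $U=[-1,1]$, let $\xi$ be uniform on $\{(i,0,0):1\le i\le p\}$, and set
\begin{align*}
b&=\big(0,\ \chi_2^2\theta(x_1),\ \chi_1a\big)^\T,&\sigma&=(0,\chi_2,0)^\T,\\
f&=\tfrac12a^2+\tfrac12\chi_1^2m^2\big(\phi'(x_3)^2-1\big),&g&=-\phi(x_3)\sin x_2.
\end{align*}
The function $m$ solves $\partial_tm+\chi_2^2(\theta\,\partial_{x_2}m+\frac12\partial_{x_2}^2m)=0$, and $\chi_2(t)\int_t^1\chi_1^2=0$ for all $t$. Therefore
\[
V=-\phi(x_3)m-\tfrac12m^2\int_t^1\chi_1^2
\qquad\text{gives}\qquad A=\tfrac12\big(a-\chi_1\phi'(x_3)m\big)^2.
\]
Assumptions~\ref{ass1}--\ref{ass3} thus hold with $\mu=1$ and an absolute constant $M$.

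Every trajectory has $|x_3|\le\frac12$, and it has $x_2=0$ until time $\frac12$. When $x_1=i$, the optimal action on reachable states is therefore $\omega_ie^{-1/2}(\sin\delta)\chi_1(t)$. It belongs to the linear class with features $\chi_1(t)\varphi(x_1-i)$ and $\K=[-1,1]^p$.

On reachable states, $f=a^2/2$ and $g=-x_3\sin x_2$ do not depend on $\omega$. The first two coordinates are uncontrolled. Hence any $N$ rollouts, with or without replay, can be simulated from $N$ independent paths of these two coordinates. By Girsanov's theorem, flipping one sign $\omega_i$ changes the law of these paths by relative entropy $2N\delta^2/p=\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. For uniformly random $\omega$, every estimator of $\omega_i$ thus errs with probability at least $\frac14$.

Let $\hat a_i$ be the action path of $\hat u$ on $[0,\frac12]$ when $x_1=i$. It is determined by $\hat u$, since the dynamics on this interval do not involve $\omega$. Let $\hat\omega_i$ be the sign of $\int\hat a_i\chi_1\d t$, with ties broken arbitrarily. By \eqref{gap},
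\begin{align*}
J(\hat u)-J^*&\ge\frac1{2p}\sum_{i=1}^p\int_0^{1/2}\big|\hat a_i-\omega_ie^{-1/2}(\sin\delta)\chi_1\big|^2\d t\\
&\ge\frac{\sin^2\delta}{2ep}\Big(\int_0^1\chi_1^2\d t\Big)\sum_{i=1}^p\mathbf 1_{\{\hat\omega_i\ne\omega_i\}}.
\end{align*}
Average over $\omega$ and use $\sin\delta\ge\delta/2$.
\end{proof}

\section{Proofs of Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:verification}]
Strong convexity and first-order optimality give $A\ge\frac\mu2|a-u^*|^2$. For fixed $(t,x)$, the nonnegative function $y\mapsto A(t,y,u^*(t,x))$ vanishes at $x$, so its gradient vanishes there. Hence $|\nabla_xA|\le M|a-u^*|$, which proves the first claim.

For $a=u^*(s,y)$ and $a'=u^*(t,x)$,
\[
0\ge A(t,x,a)+\nabla_aA(t,x,a)^\T(a'-a)+\frac\mu2|a'-a|^2,\qquad\nabla_aA(s,y,a)^\T(a'-a)\ge0.
\]
Combining these inequalities with Young's inequality gives \eqref{hold}. It follows that
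\[
\mu|a'-a|\le|\nabla_aA(t,x,a)-\nabla_aA(s,y,a)|.
\]
Thus $u^*$ is continuous and $(M/\mu)$-Lipschitz in $x$.

It\^o's formula gives
\[
\J(\alpha)=V(0,\xi)+\int_0^TA\,\d t+\int_0^T\nabla_xV^\T\sigma\,\d W_t.
\]
Both $\nabla_xV$ and $\sigma$ have linear growth, so the stochastic integral has mean zero by the BDG and Cauchy--Schwarz inequalities. The Lipschitz feedback $u^*$ generates an admissible control along which $A=0$. Therefore $J^*=\E V(0,\xi)$, and \eqref{gap} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
The terminal value and the inhomogeneous term of \eqref{bsde} are bounded by $M(1+\kappa)$, and so are its linear coefficients. The energy estimate used for \eqref{difference}, now with a bounded terminal term, gives $\E\int_0^T(|Y|^2+|Z|^2)\d t\le C$. The bound on $G$ follows.

Let $\delta b$, $\delta\sigma$ and $\delta H$ be the increments from $(X^\alpha,\alpha)$ to $(X^{\alpha'},\alpha')$, with $(Y,Z)$ held fixed. The product rule gives
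\[
\E\big[\nabla g(X_T^\alpha)^\T\delta X_T\big]=\E\int_0^T\big(Y^\T\delta b+\tr(Z^\T\delta\sigma)-(\nabla_xH+K^\T G)^\T\delta X\big)\d t.
\]
The expression to be estimated therefore equals
\[
\E\big[g(X_T^{\alpha'})-g(X_T^\alpha)-\nabla g(X_T^\alpha)^\T\delta X_T\big]
+\E\int_0^T\big(\delta H-\nabla_xH^\T\delta X-G^\T\delta\alpha\big)\d t.
\]
By Taylor's formula, its absolute value is at most
\[
M\E|\delta X_T|^2+M\E\int_0^T(1+|Y|+|Z|)\big(|\delta X|^2+|\delta\alpha|^2\big)\d t.
\]
The Cauchy--Schwarz inequality bounds this by $C\iota^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
For two controls driven by the same noise, the BDG and Gronwall inequalities give
\begin{align}\label{stability}
\E\sup_t|\delta X_t|^q\le C_q\E\Big(\int_0^T|\delta\alpha|\d t\Big)^q+C_q\E\Big(\int_0^T|\delta\alpha|^2\d t\Big)^{q/2}.
\end{align}
The constants do not depend on $d$ or $r$, since the BDG inequality holds in Hilbert spaces. The last term is absent if $\sigma$ does not depend on $a$. If $\sigma=\sigma(t)$, the noise cancels and $\sup_t|\delta X_t|\le Me^{MT}\int_0^T|\delta\alpha|\d t$. In all cases, the total costs differ by at most
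\[
M(1+T)\sup_t|\delta X_t|+M\int_0^T|\delta\alpha|\d t.
\]
Taking $\delta\alpha=2\epsilon\zeta$ proves (ii)--(iv).

The controls $(1-\epsilon)\alpha\pm\epsilon\zeta$ differ from $\alpha$ by at most $(1+M)\epsilon$. Apply \eqref{stability} with $q=4$ and Lemma~\ref{lem:expansion} with $K=0$ to each of them, and subtract. This proves (i) for $\chi=1$.

Now let $\zeta$ vanish before $s$, and let $F\in\F_s$. Pathwise uniqueness gives $D(\alpha,\mathbf 1_F\zeta)=\mathbf 1_FD(\alpha,\zeta)$, so (i) holds for $\chi=\mathbf 1_F$. Put $\Xi=\E[D-\int_0^TG^\T\zeta\,\d t\mid\F_s]$. The choices $F=\{\Xi>0\}$ and $F=\{\Xi<0\}$ give $\E|\Xi|\le C\epsilon$, which proves (i) in general.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
The number $x_n=\tr(S_{n-1}^{-1}\Lambda_n)$ lies in $[0,1]$, and
\[
\det S_n/\det S_{n-1}\ge1+x_n\ge e^{x_n/2}.
\]
Since $\det S_N\le(1+N)^p$, the first claim follows.

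First-order optimality in \eqref{newton} gives
\[
2\g_n^\T(\psi_{n+1}-\psi)\le|\psi_n-\psi|^2_{S_n}-|\psi_{n+1}-\psi|^2_{S_n}-|\psi_{n+1}-\psi_n|^2_{S_n}.
\]
Add $2\g_n^\T(\psi_n-\psi_{n+1})\le|\g_n|^2_{S_n^{-1}}+|\psi_{n+1}-\psi_n|^2_{S_n}$ and subtract $|\psi_n-\psi|^2_{\Lambda_n}$ from both sides. The distance terms then telescope, and $S_n^{-1}\preceq S_{n-1}^{-1}$ gives \eqref{newtonbound}.

For regression, take $\Lambda_n=\Phi(z_n)^\T\Phi(z_n)$ and $\g_n=\Phi(z_n)^\T(u^{\psi_n}(z_n)-y_n)$. The left sides of \eqref{oracle} and \eqref{newtonbound} then coincide, and $|\g_n|^2_{S_{n-1}^{-1}}\le4B'^2x_n$. Since $B'\ge1$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elliptic}]
We use two classical results on $[0,T]\times\R^d$.

The first is the Evans--Krylov theorem for the Cauchy problem \cite[Section~6.4]{Krylov87}. Consider a uniformly parabolic Bellman equation with terminal data in $C_b^3$. Suppose that its coefficients, their time derivatives and their first two space derivatives are bounded uniformly in the action. Then it has a solution in $C_b^{1+\lambda/2,2+\lambda}$ for some $\lambda\in(0,1)$.

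The second is the Schauder estimate \cite[Chapter~9]{Krylov96}. For a linear uniformly parabolic equation with $C_b^{\lambda/2,\lambda}$ coefficients, the $C_b^{1+\lambda/2,2+\lambda}$ norm of a solution is bounded by a constant times the sum of the $C_b^{\lambda/2,\lambda}$ norm of the source and the $C_b^{2+\lambda}$ norm of the terminal data.

The first result gives a solution $V\in C_b^{1+\lambda/2,2+\lambda}$ of $\partial_tV+F(t,x,\nabla_xV,\nabla_x^2V)=0$ with $V(T,\cdot)=g$, where
\[
F(t,x,y,P)=\min_{a\in U}\big\{b^\T y+\tfrac12\tr(\sigma\sigma^\T P)+f\big\}.
\]
The expression in braces is $\mu$-strongly convex in $a$. Its minimizer is therefore Lipschitz in $(t,x,y,P)$ on sets where $(y,P)$ is bounded. By the envelope theorem, $F$ has bounded Lipschitz first derivatives on such sets, and $\nabla_PF\succeq\frac\nu2\Id$.

A spatial difference quotient of $V$ solves a linear equation whose coefficients and source are averages of these derivatives along segments. They are bounded in $C_b^{\lambda/2,\lambda}$, uniformly in the increment. The Schauder estimate and the Arzel\`a--Ascoli theorem give $\nabla_xV\in C_b^{1+\lambda/2,2+\lambda}$. Since $\nabla_a^2A=\nabla_a^2f$, all three assumptions follow.

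The same regularity shows that $\nabla_aA$ is Lipschitz in $x$ and $\frac12$-H\"older in $t$. Also, $\E|X_t^\alpha-X_{\ut}^\alpha|^2=O(h)$ uniformly in $\alpha$. Thus \eqref{hold} gives $\Er_h(u^*)=O(h)$.

Now let $\sigma$ be constant, and let $C'$ denote constants depending only on the quantities listed in the proposition. The verification argument identifies $V$ as the value function from each initial point. Coupling two initial points with the same control gives $|\nabla_xV|\le C'$. Let $\mathsf P_s$ be the semigroup of $\sigma W$. Gaussian integration by parts gives $\|\nabla^2\mathsf P_s\varphi\|\le(\nu s)^{-1/2}\operatorname{Lip}(\varphi)$. Duhamel's formula reads
\[
V(t,\cdot)=\mathsf P_{T-t}g+\int_t^T\mathsf P_{s-t}\Big[\min_{a\in U}\big\{b^\T\nabla_xV+f\big\}(s,\cdot)\Big]\d s.
\]
Hence the bounded function $k(t)=\sup_x\|\nabla_x^2V(t,x)\|$ satisfies
\[
k(t)\le C'+C'\int_t^T\frac{1+k(s)}{\sqrt{s-t}}\d s.
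\]
Iterating once and applying Gronwall's lemma gives $k\le C'$. For constant $\sigma$, the derivatives $\nabla_aA$ and $\nabla^2_{xa}A$ involve only the first two space derivatives of $V$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
(i) Let $T=d=1$, and let $U$ be the ball of radius $21$ in $\R^2$. Take $b=a_1$, $\sigma=\frac1{10}$, $\xi=0$, $f=|a|^2/2$ and $g=0$. Then $V=0$, $A=|a|^2/2$ and $J^*=0$. Consider
\[
u^\psi(t,x)=\psi\,\big(1,\ 10\sin(x-t)\big)^\T,\qquad\psi\in[0,2].
\]
Rescaling $\psi$ gives the normalization $|\Phi|\le1$. Since $X_t=\psi t+W_t/10$,
\[
J(u^\psi)=\frac{\psi^2}2\Big(1+50\int_0^1\big[1-e^{-t/50}\cos(2(\psi-1)t)\big]\d t\Big).
\]
Thus $J(u^1)\le\frac34$, while $J(u^2)\ge2$ and $J(u^{1/2})\ge\frac18(1+50(1-\sin1))>1$. The minimum over $[\frac12,2]$ is attained in the interior, and its value is at least $\frac18$.

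(ii) Let $T=1$, $U=\R$, $b=a$, $\sigma=1$, $f=a^2/2$ and $g=kx^2/2$, where $k=e^{4\pi}-1$. With $s(t)=1-t+1/k$, we have $\partial_xV=x/s$ and $A=\frac12(a+x/s)^2$. Define
\[
\phi(t)=\sqrt{s(t)}\,\sin\big(\tfrac14\log(ks(t))\big),\qquad u^\psi(t,x)=-\frac{x}{s(t)}+\psi\phi'(t).
\]
Then $\phi(0)=\phi(1)=0$ and $\phi''=-\frac5{16}\phi/s^2$. By \eqref{difference}, $G_t=\psi\big(\phi'(t)+\int_t^1\phi'/s\big)$. Fubini's theorem and integration by parts give
\[
\int_0^1G_t\phi'(t)\d t=\psi\int_0^1\Big(\phi'^2+\frac{\phi\phi'}{s}\Big)\d t
=\psi\Big(\frac5{16}-\frac12\Big)\int_0^1\frac{\phi^2}{s^2}\d t.
\]
The claim holds with $c=\frac3{16}\int_0^1\phi^2/s^2\,\d t$.
\end{proof}

\end{document}
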